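\documentclass[pre,aps,amsmath,amssymb,onecolumn,notitlepage]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Arr}{\mathcal{A}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\na}{\mathsf{a}}
\newcommand{\nb}{\mathsf{b}}

\begin{document}

\title{Worst-Case Limits of Moment Closure for Weakly Coupled Firing Rate Networks with Correlated Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Closure methods estimate the statistics of a noisy neural network without simulating it. We ask how accurate they can be for the sigmoidal Wilson--Cowan model with correlated inputs studied by Barreiro and Ly. We say that a method has order $k$ if it, together with its solver, uses only entrywise function evaluations and sums over cells, with at most $k$ cell indices at a time. Their method has order 3. Our bounds concern the worst cell, or pair of cells, in the worst network.

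For $N$ cells with unit time constants and background variances, synapses of size $O(1/\sqrt N)$, and loop gain bounded below one, we find a threshold in the input correlation. If correlations of size $N^{-\alpha}$ with $\alpha<1$ are allowed, then every method of order below a small power of $N$ is asymptotically no better than guessing the middle of the firing range, however weak the coupling. If correlations are $O(1/N)$, then order $O(\log^4N)$ attains any fixed accuracy.

We also find the best accuracy at each fixed order $k\ge3$, when background variances are bounded and the total absolute weight onto each cell is at most $g\to0$. It scales as $g^{k+1}$ for activity statistics, $g^k$ for firing rates, and $g^{k-1}$ for firing covariances. The firing rate error of the Barreiro--Ly method can therefore be improved from $g$ to $g^3$ without raising its order, and no further.
\end{abstract}

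\maketitle

\section{Introduction}

Large-scale recordings report the firing statistics of many individual neurons at once. Fitting a network model to such data requires evaluating its statistics for many parameter values, and Monte Carlo simulation is an expensive way to do so. Barreiro and Ly~\cite{BL} proposed an alternative for Wilson--Cowan networks~\cite{WC} with correlated background inputs: a system of equations for the means and covariances, solved by repeated function evaluations and matrix products. In their simulations the error was small at weak coupling, and was insensitive to the network size $N$ when synapses were scaled by $1/\sqrt N$. They left open when the approximation fails, and whether a higher order moment closure would do better.

A counterexample to one closure says little about the next, since there are endless ways to choose the closing assumption. Here we prove bounds that do not depend on this choice. We classify a method only by its \emph{order}, the number of cell indices that it handles at once, and we construct pairs of networks that have different statistics but look identical to every method of a given order.

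We obtain two conclusions about worst-case errors. First, for each fixed order $k\geq 3$ we find the exact power of the coupling strength that can be attained, with coupling measured by the total absolute weight onto a cell (Theorem~\ref{th:weak}). Second, for contracting networks with $1/\sqrt N$ synapses, the order that is needed depends sharply on the input correlations. Correlations that exceed $1/N$ by a power of $N$ can force the order to be a power of $N$, even when the sum of all squared weights tends to zero (Theorem~\ref{th:lower}). For correlations of size $1/N$, we construct a closure of polylogarithmic order that is accurate for every cell (Theorem~\ref{th:upper}).

\section{Neural Network Model}

The activities $x_1,\dots,x_N$ satisfy
\begin{equation}\label{model}
\tau_j\frac{dx_j}{dt}=-x_j+\mu_j+\sigma_j\eta_j(t)+\sum_l g_{jl}F(x_l),\qquad F(x)=\frac{1+\tanh x}{2}.
\end{equation}
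The $\eta_j$ are Gaussian white noises with $\langle\eta_i(t)\eta_j(t')\rangle=c_{ij}\delta(t-t')$, where $c_{jj}=1$ and $|c_{ij}|<1$ for $i\ne j$. The sigmoids in~\cite{BL} have cell-dependent thresholds and widths, which an affine change of each $x_j$ removes. We consider six stationary statistics: the means, variances and covariances of the activities $x_j$ and of the firing $F(x_j)$. The firing rate is $\nu_j=\langle F(x_j)\rangle\in[0,1]$.

Let $K_j(t)=\tau_j^{-1}e^{-t/\tau_j}$ for $t\ge0$, and let $z_j=\sigma_jK_j*\eta_j$ be the background fluctuation. The stationary state solves
\begin{equation}\label{filter}
x_j=\mu_j+z_j+\sum_l g_{jl}\,K_j*F(x_l).
\end{equation}
The process $z$ is Gaussian. Its covariance $\Gamma_{ij}(t-t')=\langle z_i(t)z_j(t')\rangle$ depends only on the parameters of cells $i$ and $j$, and $\Gamma_{ij}(0)=c_{ij}\sigma_i\sigma_j/(\tau_i+\tau_j)$. We write $\lambda$ for the largest eigenvalue of $\Gamma(0)$.

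Let $\|\G\|$ be the spectral norm of $\G=(g_{jl})$, and $\|\G\|_\infty$ its largest absolute row sum. Since $\max F'=1/2$, we define the \emph{loop gain} by
\begin{equation}
\kappa=\tfrac12\|\G\|\int_0^\infty\max_jK_j(t)\,dt .
\end{equation}
The integral is at least 1, and equals 1 when the time constants agree. If $\kappa<1$ or $\|\G\|_\infty<2$, then Eq.~\eqref{filter} is a contraction and has a unique solution with $x-z$ bounded. One of these conditions holds throughout.

We call a cell \emph{standard} if $\tau_j=1$ and $\sigma_j=\sqrt2$, so that $z_j$ has unit variance. We write $K(t)=e^{-t}$. The symbols $\xi$ and $Z$, with any subscripts, denote independent stationary Ornstein--Uhlenbeck processes with mean zero and covariance $e^{-|t-t'|}$. We will use the Fourier representation
\begin{equation}\label{fourier}
F'(x)=\int e^{\mathrm i\omega x}\varrho(\omega)\,d\omega,\qquad \varrho(\omega)=\frac{\omega}{4\sinh(\pi\omega/2)}>0 .
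\end{equation}

\section{Reduction Methods}

A \emph{$k$-index array} assigns a real number $\Arr(\Net;j_1,\dots,j_k)$ to every network $\Net$ and every list of $k$ of its cells. The $k$-index arrays are the smallest class satisfying the following rules.
\begin{itemize}
\item[(R1)] The quantities $\tau_i,\mu_i,\sigma_i,g_{ij},c_{ij}$ and $\delta_{ij}$ are arrays, with $i,j$ read from any of the $k$ slots.
\item[(R2)] Any fixed function of any family of arrays, applied entry by entry, is an array. The family may be infinite, and the function need not be continuous or computable.
\item[(R3)] The sum of an array over one slot is an array. The result does not depend on that slot, which can then be reused.
\end{itemize}
A \emph{closure of order $k$} is a method that reports each statistic as a $k$-index array depending on one or two slots. There is no limit on the number of steps. Rule (R2) includes limits, and integrals over time or state variables. Relabeling the cells relabels the entries of every array in the same way.

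The equations of~\cite{BL} consist of bivariate Gaussian integrals and matrix products. Iterated from the uncoupled statistics, they form a closure of order 3. The same is true of the Gaussian closures in~\cite{HL,LSB}. Keeping full cross-correlation functions does not raise the order, and neither does inverting an $N\times N$ matrix, by the Cayley--Hamilton theorem. A Fokker--Planck closure that keeps the moments or marginal densities of all $r$-tuples, and expresses those of an $(r+1)$-tuple through its subtuples, has order $r+1$. The solver counts as part of the method. Fixed-point iteration and integration to steady state are allowed, whereas drawing random numbers or singling out cells by their labels is not.

Our lower bounds use the parity construction of Cai, F\"urer and Immerman~\cite{CFI}, in the version for general base graphs~\cite{DR}. We include a proof in the form we need.

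Let $H$ be a finite graph. Suppose that each set $S$ of at most $k$ vertices is assigned a connected component $B(S)$ of $H-S$, with $B(S')\subseteq B(S)$ whenever $S\subseteq S'$. Consider networks $\Net_s$ on a common set of cells, indexed by a sign $s_v=\pm1$ at each vertex. Assign each cell to a vertex, called its \emph{site}, and assume:
\begin{itemize}
\item[(a)] Changing $s_v$ alters only parameters that carry the index of a cell at site $v$.
\item[(b)] For each edge $uv$, there is a permutation of the cells that carries every $\Net_s$ to the network with $s_u$ and $s_v$ reversed. It preserves sites and moves only cells at $u$ and $v$.
\end{itemize}
Write $\Net_+$ for the network with all signs positive, and $\Net_v$ for the one whose only negative sign is at $v$. For a list $J$ of cells, $B(J)$ means $B$ of its set of sites.

\begin{lemma}\label{lem:cfi}
Every $k$-index array satisfies $\Arr(\Net_+;J)=\Arr(\Net_v;J)$ for all $J$ and all $v\in B(J)$.
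\end{lemma}

\emph{Proof.} The arrays in (R1) have this property by (a), and (R2) preserves it. For (R3), let $J'$ be $J$ without the summed slot, so that $v\in B(J')$. Fix a site $w$ and choose $v'\in B(J'\cup\{w\})\subseteq B(J')$. Compose the permutations in (b) along a path from $v$ to $v'$ inside $B(J')$. The result fixes $J'$, permutes the cells at $w$, and carries $\Net_v$ to $\Net_{v'}$. Hence
\[
\sum_{j\text{ at }w}\Arr(\Net_v;J',j)=\sum_{j\text{ at }w}\Arr(\Net_{v'};J',j)=\sum_{j\text{ at }w}\Arr(\Net_+;J',j).
\]
Summing over $w$ completes the proof. \hfill$\square$

\section{Example Networks and Results}

\underline{\bf Network I.} A single standard cell with an autapse of weight $g$ shows the accuracy of the existing method. Its stationary density is proportional to $\exp[-(x-\mu)^2/2+g\int_0^xF]$. With $a_n=\langle F^{(n)}(\mu+\xi)\rangle$, a Hermite expansion gives
\[
\nu=a_0+g\sum_{n\ge1}\frac{a_na_{n-1}}{n!}+O(g^2).
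\]
To first order, the equations of~\cite{BL} give a normal distribution with mean $\mu+ga_0$ and variance $1+ga_1$. This reproduces only the terms $n=1,2$. The missing coefficient is half the $\mu$-derivative of $\sum_{n\ge3}a_{n-1}^2/n!$. That sum is positive and is bounded by the variance of $F(\mu+\xi)$, which vanishes as $\mu\to\infty$, so it is not constant. The firing rate error is therefore of order $g$ for some $\mu$.

\medskip
\underline{\bf Network II.} Our second example determines how much of this error can be removed. Let $H$ be the complete graph on $\{0,\dots,k\}$, with $B(S)$ the complement of $S$. Site $v$ contains a cell $(v,a)$ for each assignment $a$ of signs to the $k$ edges at $v$. We write $\chi(a)=\prod_ea_e$. Site 0 also contains two readout cells $o,o'$. All cells have $\tau_j=1$ and $\mu_j=\mu$. For a small $\rho>0$, the backgrounds are
\begin{equation}
z_{v,a}=\tfrac12\xi_{v,a}+\rho\sum_{e\ni v}a_eZ_e+\rho\,\delta_{v0}Z_*,\qquad z_j=\tfrac12\xi_j+\rho Z_*\quad(j=o,o').
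\end{equation}
For $v\ge1$, cell $(v,a)$ projects to every cell $(0,a')$ with weight $gs_v\chi(a)/(k2^k)$. Cell $(0,a)$ projects to both readouts with weight $gs_0\chi(a)/2^k$. Thus $\|\G\|_\infty=g$, and for $k=3$ there are 34 cells.

Condition (a) is immediate. For (b), reverse $a_e$ at both ends of $e$; this preserves the correlations because $Z_e$ and $-Z_e$ have the same law. Appendix~\ref{app:weak} computes the first power of $g$ at which $\Net_+$ and $\Net_k$ differ, and shows that all lower powers can be captured on every network.

\begin{theorem}\label{th:weak}
Fix $k\ge3$. Consider networks of any size with $\|\G\|_\infty\le g$ and $\Gamma_{jj}(0)\le1$, and otherwise arbitrary parameters. For small $g$, the least worst-case error attainable by a closure of order $k$ is, up to positive factors depending only on $k$,
\[
\begin{array}{ll}
g^{k+1}&\text{for each of the mean, variance and covariance of the activity,}\\
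g^{k}&\text{for each of the firing rate and the variance of firing,}\\
g^{k-1}&\text{for the covariance of firing.}
\end{array}
\]
\end{theorem}

\underline{\bf Network III.} With dense $1/\sqrt N$ synapses, row sums are not small, and the natural measure of coupling is $\|\G\|$. One might expect Theorem~\ref{th:weak} to carry over with $\|\G\|$ in place of $g$. It does not: the worst-case error need not even tend to zero with the coupling.

\begin{theorem}\label{th:lower}
There is an absolute constant $A$ with the following property. For every sufficiently large $k$ and every $N\ge k^A$, there are two feedforward networks of $N$ standard cells, with the same mean inputs $|\mu_j|\le\sqrt N$ and the same input correlations, such that
\[
|g_{ij}|\le\frac1{k\sqrt N},\qquad\sum_{i,j}g_{ij}^2\le\frac1{k^2},\qquad0\le c_{ij}\le\frac{k^A}{N}\quad(i\ne j).
\]
A certain cell has firing rate at most $1/k$ in one network and at least $1-1/k$ in the other, yet every closure of order $k$ predicts the same rate for it in both.
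\end{theorem}

Every such closure thus errs by at least $1/2-1/k$ on one of the networks, while the constant guess $1/2$ never errs by more than $1/2$.

The construction is in Appendix~\ref{app:lower}. Averaging over a large pool of cells recovers its weak common input~\cite{Zohary}, and the network uses these inputs to draw a random sign for each edge of a grid. Each vertex multiplies its edge signs by $s_v$. Since every edge has two ends, the product of the results over all vertices is $\prod_vs_v$, which Lemma~\ref{lem:cfi} hides from the closure. The difficulty is that the random signs keep changing, and the cells that multiply them respond no faster than the noise. We overcome this with a random clock that occasionally freezes all of the signs together, and a readout that stays silent unless they have settled.

\section{Accuracy with Weakly Correlated Inputs}

We next show that this failure requires a large eigenvalue in the background covariance.

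\begin{theorem}\label{th:upper}
For each $\kappa_0<1$ there is a constant $C$ with the following property. Given $N\ge2$, $\Lambda\ge1$ and $0<\epsilon\le1/2$, there is a closure of order at most
\[
C\Lambda\log^4(N\Lambda/\epsilon)
\]
that gives all six statistics within $\epsilon$, for every cell and pair of cells, in every network of $N$ cells with $\kappa\le\kappa_0$ and $\lambda\le\Lambda$.
\end{theorem}

The network may be recurrent and heterogeneous, and its weights need not be random. The closure is obtained by iterating Eq.~\eqref{filter} with each $z_j(t)$ replaced by an operator: multiply by $z_j(t)$, then discard Hermite components above a fixed degree (Appendix~\ref{app:upper}). Together, the last two theorems locate the threshold.

\begin{corollary}\label{cor}
Fix $0<g<2$ and $0<\epsilon<1/2$. Consider networks of $N$ standard cells with $\|\G\|\le g$, $|g_{ij}|\le g/\sqrt N$, and $|c_{ij}|\le\gamma/N$ for $i\ne j$. Let $k^*$ be the least order of a closure that gives all of their firing rates within $\epsilon$. There are constants $\gamma_0$ and $C$, depending only on $g$ and $\epsilon$, such that
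\[
\gamma^{1/A}\le k^*\le C\gamma\log^4N\qquad(\gamma_0\le\gamma\le N).
\]
In particular, under the bound $|c_{ij}|\le N^{-\alpha}$, the order $k^*$ grows at least as a power of $N$ if $0\le\alpha<1$, and is $O(\log^4N)$ if $\alpha\ge1$.
\end{corollary}

\emph{Proof.} For the lower bound, take $k=\lfloor\gamma^{1/A}\rfloor$ in Theorem~\ref{th:lower}. For the upper bound, use $\kappa\le g/2$ and $\lambda\le1+\gamma$ in Theorem~\ref{th:upper}. \hfill$\square$

\section{Discussion}

Many reductions of neural network models are available. Besides Gaussian closures~\cite{BL,HL,LSB}, they include systematic fluctuation expansions~\cite{Buice,Ocker} and lognormal closures~\cite{Chipman}. Recent work describes the covariance matrix of a large random nonlinear network through an equivalent linear network~\cite{Shen,Clark}. For random feedforward networks of fixed depth with polynomial activations, Wu \emph{et al.}~\cite{Wu} prove that propagating cumulants can outperform sampling. The negative results that we know of concern particular closing assumptions~\cite{Pellis,Kuang}. We are not aware of an earlier lower bound for this model that holds regardless of the assumption made.

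The combinatorial ideas come from logic and graph learning. Counting the indices of an array expression is a known way to bound its power by the Weisfeiler--Leman hierarchy~\cite{GR}. Eickmeyer and Grohe~\cite{EG} showed that random bits can expose the parity hidden in the graphs of~\cite{CFI}, and Nerem \emph{et al.}~\cite{Nerem} proved a related separation for Lipschitz message-passing networks with random colors. Our contribution is to show that the obstruction occurs in the stationary state of Eq.~\eqref{model} at vanishing coupling, to identify the scale of input correlation at which it becomes polynomial, and to find the exact weak-coupling exponents. The upper bounds in Theorem~\ref{th:weak} are ordinary perturbation theory. Theorem~\ref{th:upper} uses a Galerkin truncation of the kind familiar from polynomial chaos~\cite{GS}; the point of our analysis is that the required degree grows only polylogarithmically with $N$ at fixed $\lambda$.

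These results bear on the question about higher order closures in the appendix of~\cite{BL}. More accurate methods do exist at weak coupling. However, no closure on $r$-cell marginals of the kind described above can have a worst-case firing rate error smaller than order $g^{r+1}$. The threshold $1/N$ is also the scale of the mean correlation in asynchronous network states~\cite{Renart}, although Corollary~\ref{cor} constrains each correlation and not just their mean.

Our results have several limitations. The examples are designed, so they do not conflict with the good performance reported in~\cite{BL}, where the connectivity was random and the size dependence was assessed with errors averaged over cells. The constant $A$ is large and we have not optimized it; the true power of $\gamma$ in Corollary~\ref{cor} remains open. The closure in Theorem~\ref{th:upper} locates the threshold but is not a practical algorithm. Finally, the lower bounds restrict closures, not all algorithms. In Network III, trajectories with the same noise converge at rate at least $1/2$, so one simulated trajectory of duration $O(\log N)$ tells the two networks apart with high probability.

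\appendix

\section{Derivation of Theorem~\ref{th:weak}}\label{app:weak}

\subsection{Upper bounds}

Write $\G=g\G_0$ and $x=\mu+z+y$, and replace $g$ by a complex number $\zeta$. On the strip $|\mathrm{Im}\,x|\le\pi/4$ we have $|F|\le1$ and $|F'|\le1$. For $|\zeta|\le1/2$, Eq.~\eqref{filter} is therefore a contraction on the set $\sup_{j,t}|y_j(t)|\le1/2$, and its solution is analytic in $\zeta$. The averages
\[
\langle F(x_j)\rangle,\quad\langle F(x_j)^2\rangle,\quad\langle F(x_i(t))F(x_j(t'))\rangle,\quad\langle z_i(t)F(x_j(t'))\rangle
\]
are analytic and bounded by 1. By Cauchy's estimate, keeping the powers below $m$ leaves an error of at most $2(2g)^m$ when $g\le1/4$.

Iterating Eq.~\eqref{filter} expresses the coefficient of $\zeta^m$ in a function of $x_j(t)$ as a finite sum over trees with $m$ edges, rooted at $j$. Each other node carries a summed cell index and an integrated time. Each edge contributes a weight and a kernel, and each node contributes a function of its own $\mu_l+z_l$. For fixed indices and times, the average is a Gaussian integral determined by the parameters of those cells. It is thus an array by (R2).

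One root and $m$ edges require $m+1$ indices, and two roots require $m+2$. Hence order $k$ gives $\langle F(x_j)\rangle$ and $\langle F(x_j)^2\rangle$ within $O(g^k)$. It gives firing covariances, at all time lags, within $O(g^{k-1})$.

The mean activity $\mu_j+\sum_lg_{jl}\nu_l$ is then known within $O(g^{k+1})$. So is $\mathrm{Cov}(y_i,y_j)$, which is obtained from the lagged firing covariances by two multiplications by $\G$ and integration against kernels of unit mass.

It remains to treat $\langle z_iy_j\rangle$, for which we need $\langle z_i(t)F(x_l(t'))\rangle$ within $O(g^k)$. Each retained tree has at most $k$ nodes. Gaussian integration by parts replaces $z_i(t)$ by a sum over nodes. The term for a node with index $l'$ is $\Gamma_{il'}$ times an average that does not involve $i$. We first sum over all tree indices other than $l,l'$, and then perform the remaining matrix product. This uses at most $\max(k,3)=k$ indices.

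\subsection{Lower bounds}

In Network II, let $\Delta$ denote a statistic of $\Net_+$ minus the same statistic of $\Net_k$. For cells at sites 0 and 1, Lemma~\ref{lem:cfi} shows that every closure of order $k$ errs by at least $|\Delta|/2$ on one of the two networks. We have
\[
x_{0,a}=\mu+z_{0,a}+\frac gk\sum_{v\ge1}s_vU_v,\qquad U_v=2^{-k}\sum_{a'}\chi(a')\,K*F(\mu+z_{v,a'}).
\]
For $u,v\ge1$, reversing $Z_{uv}$ and relabeling the private noises at $u,v$ preserves the probability law. It changes the signs of $U_u$ and $U_v$, and leaves the other $U$'s and the backgrounds at site 0 unchanged. In a Taylor expansion in $g$, a term can therefore have nonzero average only if its degrees in $U_1,\dots,U_k$ all have the same parity. It contributes to $\Delta$ only if they are all odd. For smooth $\varphi$ with bounded derivatives, this gives
\begin{equation}\label{delta}
\Delta\langle\varphi(x_{0,a})\rangle=2(g/k)^k\Big\langle\varphi^{(k)}(\mu+z_{0,a})\prod_{v\ge1}U_v\Big\rangle+O(g^{k+1}).
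\end{equation}

By the same symmetry on the edges at 0, the average on the right is proportional to $\chi(a)$. We may thus replace its first factor by $\chi(a)2^{-k}\sum_{a'}\chi(a')\varphi^{(k)}(\mu+z_{0,a'})$. The factors are independent given the $Z$'s. With $\bar\varphi(\mu)=\langle\varphi(\mu+\xi/2)\rangle$, Taylor's theorem gives, in every $L^p$ with $p<\infty$,
\[
2^{-k}\sum_{a}\chi(a)\langle\varphi(\mu+z_{v,a})\mid Z\rangle=\rho^k\bar\varphi^{(k)}(\mu)\prod_{e\ni v}Z_e+O(\rho^{k+1}).
\]
The average on the right of Eq.~\eqref{delta} therefore equals
\begin{equation}\label{coef}
\chi(a)\rho^{k(k+1)}\Big[I\,\bar\varphi^{(2k)}(\mu)\,\bar F^{(k)}(\mu)^k+O(\rho)\Big],\qquad
I=\int_{\mathbb R_+^k}e^{-\sum_vt_v}\prod_{0\le u<v\le k}e^{-|t_u-t_v|}\,dt>0,
\end{equation}
where $t_0=0$. We apply this to each statistic, writing $\mathbf 1$ for the all-positive sign pattern.

\emph{Means.} Take $\varphi=F$. The firing rate of $(0,\mathbf1)$ has a difference at order $g^k$, and the mean activity of $o$ has one at order $g^{k+1}$.

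\emph{Variance of firing.} Use $F^2=F-F'/2$. The variance of $F(x_{0,\mathbf 1})$ has a difference at order $g^k$, with $\bar\varphi^{(2k)}$ in Eq.~\eqref{coef} replaced by
\begin{equation}\label{varfac}
(1-2\bar F)\bar F^{(2k)}-\tfrac12\bar F^{(2k+1)}.
\end{equation}
This is nonzero at $\mu=0$, because $\bar F(0)=1/2$ and $(-1)^k\bar F^{(2k+1)}(0)=\int\omega^{2k}e^{-\omega^2/8}\varrho(\omega)\,d\omega>0$.

\emph{Variance and covariance of activity.} Both readouts receive $y=g2^{-k}\sum_a\chi(a)K*F(x_{0,a})$. The parity argument gives $\Delta\mathrm{Var}(y)=O(g^{k+2})$. Integration by parts in $Z_*$ gives
\[
2\langle z_oy\rangle=2\langle z_{o'}y\rangle=g\rho^22^{-k}\sum_a\chi(a)\langle F'(x_{0,a})\rangle .
\]
Taking $\varphi=F'$ yields a difference at order $g^{k+1}$ in both $\mathrm{Var}(x_o)$ and $\mathrm{Cov}(x_o,x_{o'})$.

\emph{Covariance of firing.} Delete the projections from site 1, which preserves (a) and (b). Cell $(1,\mathbf1)$ has the same rate in both networks because it receives no coupling. So does $(0,\mathbf1)$, because the permutation for the edge $1k$ now carries $\Net_+$ to $\Net_k$. Applying the parity argument to $U_2,\dots,U_k$, we find that the firing covariance of these two cells differs by
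\[
2(g/k)^{k-1}\Big\langle F^{(k-1)}(\mu+z_{0,\mathbf1})F(\mu+z_{1,\mathbf1})\prod_{v\ge2}U_v\Big\rangle+O(g^k).
\]
Antisymmetrizing as before, on every edge except $01$, shows that this average is
\[
\rho^{(k-1)(k+2)}\Big[I'\bar F^{(2k-2)}(\mu)\bar F^{(k-1)}(\mu)\bar F^{(k)}(\mu)^{k-1}+O(\rho)\Big].
\]
Here $I'>0$ is defined like $I$, with $t_1=0$ held fixed.

The derivatives of $\bar F$ and the function in Eq.~\eqref{varfac} are analytic and not identically zero. Choose $\mu$ outside the zeros of those used above, and then fix $\rho$ small enough. All of the leading coefficients are then nonzero, and the background variances are at most 1. \hfill$\square$

\section{Derivation of Theorem~\ref{th:lower}}\label{app:lower}

We first build a circuit of noiseless units with large weights, and then imitate it with weakly coupled standard cells. In this appendix $c$ and $C$ denote positive absolute constants.

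Let $f(u)=\langle F(u+\xi)\rangle$. This function has bounded derivatives and satisfies $f'>0$, $f(-u)=1-f(u)$, and $f(u)\le e^{2+2u}$. Let $\KK=K*K$, so that $\KK(t)=te^{-t}$. This kernel has unit mass, of which $(1+t)e^{-t}$ lies beyond $t$.

A \emph{circuit} has inputs $Z_\nb$ in layer 0 and units in layers $1,\dots,6$. Inputs and units are its \emph{nodes}. Unit $\na$ has the stationary output
\[
r_\na=f\Big(\theta_\na+\sum_{\text{inputs }\nb}w_{\na\nb}\,K*Z_\nb+\sum_{\text{units }\nb\text{ in earlier layers}}w_{\na\nb}\,\KK*r_\nb\Big).
\]

\subsection{A circuit that detects the parity}

Let $H$ be the $(k+1)\times(k+1)$ grid on a torus. It has $d=(k+1)^2$ vertices, each of degree 4. A set $S$ of at most $k$ vertices misses some row and some column. Let $B(S)$ be the component containing all the rows and columns that $S$ misses. This choice has the monotonicity required in Lemma~\ref{lem:cfi}.

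For $u_1-u_0\ge d^{-2}$, define the soft threshold $\Theta_{u_0,u_1}(u)=f\big(d^3[u-(u_0+u_1)/2]\big)$. With $\delta=e^{2-d}$, it is at most $\delta$ for $u\le u_0$ and at least $1-\delta$ for $u\ge u_1$.

A \emph{module} has a clock input $Z_0$ and two inputs $Z_{e,\pm}$ for each edge. Put $Y_0=K*Z_0$ and $Y_e=K*(Z_{e,+}-Z_{e,-})$; the latter has unit variance. The units of the module are
\begin{align*}
&\text{layer 1:}&p_{e,\pm}&=f(d^5Y_0\pm Y_e),\\
&\text{layer 2:}&b_{e,\pm}&=f\big(\pm d^{14}\,\KK*(p_{e,+}-p_{e,-})\big),\\
&\text{layer 3:}&r_{v,a}&=\Theta_{7/2,\,15/4}\Big(\sum_{e\ni v}\KK*b_{e,a_e}\Big),\qquad a\in\{\pm1\}^4,\\
&\text{layer 4:}&h_{v,\pm}&=\Theta_{1-2d^{-2},\,1-d^{-2}}(\KK*y_{v,\pm}),\\
&&q_m&=\Theta_{m-3/4,\,m-1/4}\Big(\sum_v\KK*y_{v,-}\Big),\qquad 1\le m\le d,\\
&\text{layer 5:}&r_5&=\Theta_{-3/4,\,-1/4}(\KK*\Sigma).
\end{align*}
Here $y_{v,\pm}$ and $\Sigma$ are abbreviations:
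\[
y_{v,\pm}=\sum_{a:\ s_v\chi(a)=\pm1}r_{v,a},\qquad
\Sigma=\sum_v(h_{v,+}+h_{v,-}-1)+\sum_{m=1}^d(-1)^mq_m .
\]
The first sum in $\Sigma$ penalizes vertices that have not settled. The second tests whether the number of negative vertices is odd; it lies in $[-1,0]$ because $q_m$ decreases with $m$.

The full circuit has $d^{C_1+1}$ independent modules with the same signs $s$, where $C_1$ is an absolute integer fixed below. Layer 6 is the single unit $r_6=\Theta_{1/4,1/2}(\sum_{\rm modules}\KK*r_5)$.

\begin{lemma}\label{lem:circuit}
For large $d$, we have $\langle r_6\rangle\le\delta$ if $\prod_vs_v=-1$, and $\langle r_6\rangle\ge1-2\delta$ if $\prod_vs_v=1$.
\end{lemma}

\emph{Proof.} Note that $b_{e,+}+b_{e,-}=1$. Let $a^*_e(t)=1$ if $\KK*b_{e,+}(t)>1/2$, and let $a^*_e(t)=-1$ otherwise. Then $r_{v,a}(t)\le\delta$ unless $a$ agrees with $a^*(t)$ on all four edges. Setting $\pi_v(t)=s_v\prod_{e\ni v}a_e^*(t)$, we have at all times
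\begin{equation}\label{always}
\prod_v\pi_v(t)=\prod_vs_v,\qquad y_{v,\pm}(t)\le\mathbf 1\{\pi_v(t)=\pm1\}+8\delta .
\end{equation}
Say that $v$ is \emph{settled at} the sign $\varsigma$ if $\KK*y_{v,\varsigma}>1-2d^{-2}$. By Eq.~\eqref{always}, this holds for at most one sign at a time. If every vertex is settled, and $m$ of them are settled at $-1$, then $\sum_v\KK*y_{v,-}$ is within $3/d$ of $m$. The second sum in $\Sigma$ is then within $d\delta$ of $0$ for even $m$, and within $d\delta$ of $-1$ for odd $m$.

\emph{Negative product.} Each term of the first sum in $\Sigma$ is at most $\delta$. If some vertex is not settled at time $t$, its term is at most $2\delta-1$, so $\Sigma(t)\le-3/4$.

Suppose instead that each $v$ is settled at some $\varsigma_v$. By Eq.~\eqref{always}, the past times $t'$ with $\pi_v(t')=\varsigma_v$ have mass at least $1-3d^{-2}$ under the probability measure $\KK(t-t')\,dt'$. These $d$ sets have a common point, so $\prod_v\varsigma_v=-1$. Thus $m$ is odd, and again $\Sigma(t)\le-3/4$.

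It follows that $r_5\le\delta$ at all times in every module. Since $d^{C_1+1}\delta\le1/4$, we get $r_6\le\delta$.

\emph{Positive product.} Let $T=6\log d$ and $T'=14\log d$. We show that each module has $\KK*r_5(T)\ge1/2$ with probability at least $d^{-C_1}$.

Consider the clock event on which $Y_0(-T')\in[-3,-1]$ and
\[
Z_0\in[-3,-1]\text{ on }[-T',0],\qquad|Z_0|\le3\text{ on }[0,\tfrac1{12}],\qquad Z_0\in[1,3]\text{ on }[\tfrac1{12},T].
\]
The pair $(Y_0,Z_0)$ at time $-T'$ is a nondegenerate Gaussian vector. An Ornstein--Uhlenbeck process started in the middle half of either interval stays in that interval for a unit time, and ends in its middle half, with probability bounded below. The same is true of the passage between the two middle halves. By the Markov property, the clock event has probability at least $ce^{-C(T+T')}$, which is at least a fixed negative power of $d$.

On this event, $Y_0'=Z_0-Y_0$ implies $|Y_0|\le3$ and $|Y_0'|\le6$ on $[-T',T]$. It also gives $Y_0\le-1/2$ up to time $1/12$, and $Y_0'\ge1-Y_0$ afterwards. Hence $Y_0$ has exactly one zero $t_0$ in the window, with $1/12<t_0<4$, and
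\begin{equation}\label{clock}
\tfrac12\min(|t-t_0|,1)\le|Y_0(t)|\le6|t-t_0|\qquad(-T'\le t\le T).
\end{equation}

Given the clock, with probability $1-o(1)$ every edge satisfies $|Y_e(t_0)|\ge2d^{-2}$ and $|Y_e|,|Y_e'|\le d$ on the window. Indeed, the first condition fails with probability $O(d^{-2})$ per edge. The second fails with probability $O(d^{-2})$ per edge and unit time interval, because the supremum over such an interval has a finite second moment.

Assume these conditions, let $a_e$ be the sign of $Y_e(t_0)$, and put $\Delta_e=a_e(p_{e,+}-p_{e,-})$. For $|t-t_0|\le d^{-3}$ we have $a_eY_e\ge d^{-2}$, so $\Delta_e\ge0$. For $|t-t_0|\le d^{-5}$, Eq.~\eqref{clock} gives $|d^5Y_0|\le6$, so $\Delta_e\ge cd^{-2}$. At times in the window with $|t-t_0|>d^{-3}$, we have $|d^5Y_0|\ge d^2/2$, so $|\Delta_e|\le e^{-d}$. Before the window, $|\Delta_e|\le1$. Since $\KK\ge e^{-T}$ on $[1,T]$, every $t\in[6,T]$ satisfies
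\[
\KK*\Delta_e(t)\ge cd^{-7}e^{-T}-e^{-d}-(1+T')e^{-T'}\ge\tfrac c2d^{-13}.
\]
Thus $b_{e,a_e}=1-o(1)$ throughout $[6,T]$, and all of the signs are frozen.

We now follow this state through the remaining layers, using the tail of $\KK$. On $[12,T]$, each unit $r_{v,a}$ that matches the frozen signs is at least $1-\delta$. On $[12+3\log d,T]$, each vertex has $\KK*y_{v,\varsigma_v}\ge1-d^{-2}$, where $\varsigma_v=s_v\prod_{e\ni v}a_e$. An even number of these signs are negative, so $\Sigma\ge-2d\delta$ on that interval. Since $\Sigma\ge-d-1$ at all times, we get $\KK*\Sigma\ge-1/4$ on $[12+5\log d,T]$. There $r_5\ge1-\delta$, and hence $\KK*r_5(T)\ge1/2$.

This fixes $C_1$. With probability at least $1-e^{-d}$ some module succeeds, and then $r_6(T)\ge1-\delta$. Stationarity completes the proof. \hfill$\square$

\subsection{Imitating a circuit at weak coupling}

\begin{lemma}\label{lem:emulate}
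Suppose a circuit has at most $n$ nodes, with $|w_{\na\nb}|,|\theta_\na|\le n$ and $n$ sufficiently large. For every $N\ge n^{400}$ there is a feedforward network of $N$ standard cells with
\[
|g_{ij}|\le\frac1{n\sqrt N},\qquad\sum_{i,j}g_{ij}^2\le\frac1{n^2},\qquad0\le c_{ij}\le\frac{n^{400}}N\quad(i\ne j),\qquad|\mu_j|\le\sqrt N,
\]
in which each unit $\na$ is represented by cells whose firing rate is within $1/n$ of $\langle r_\na\rangle$.
\end{lemma}

\emph{Proof.} Set $R=n^{28}$ and $M=\lfloor N/(2n)\rfloor$. For a node $\nb$ in layer $l$, put $m_\nb=R^{14-2l}$ and $\rho_\nb=\sqrt{m_\nb/(RM)}$. Then $R^2\le m_\nb\le M$, so $\rho_\nb^2\le1/R$ and $\rho_\nb^2M\ge R$.

Give every node a \emph{relay} $Q_\nb$ of $M$ cells, and every unit a \emph{core} $P_\na$ of $m_\na$ cells. This uses at most $2nM\le N$ cells. The rest are isolated, with zero mean input. The parameters are as follows.
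\begin{itemize}
\item A relay cell of an input $\nb$ has background $z_j=\sqrt{1-\rho_\nb^2}\,\xi_j+\rho_\nb Z_\nb$. Every other cell has $z_j=\xi_j$.
\item For a unit $\nb$, every cell of $P_\nb$ projects to every cell of $Q_\nb$ with weight $\rho_\nb/m_\nb$. All relay cells have $\mu_j=0$.
\item Every cell of $Q_\nb$ projects to every cell of $P_\na$ with weight $w_{\na\nb}/(f'(0)\rho_\nb M)$. A cell $j\in P_\na$ has $\mu_j=\theta_\na-\frac12\sum_lg_{jl}$.
\end{itemize}

The weights from $P_\nb$ to $Q_\nb$ equal $(Rm_\nb M)^{-1/2}$, so their squares sum to $1/R$. If $\nb$ feeds $\na$, then $m_\nb\ge R^2m_\na$. The weights from $Q_\nb$ to $P_\na$ therefore have size at most $Cn(Rm_\na M)^{-1/2}$, and their squares sum to at most $Cn^2/R$. Altogether, $\sum g_{ij}^2\le Cn^4/R$ and $|g_{ij}|\le Cn^{3/2}/\sqrt{RN}$. The nonzero correlations equal $R^{13}/M$. These estimates imply all of the stated parameter bounds.

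Write $\hat F(P)$ for the instantaneous average of $F(x_j)$ over a population $P$. We measure errors in $L^2$. All processes are jointly stationary, so filtering by $K$ does not increase these errors.

A cell of $Q_\nb$ has activity $\xi_j+\rho_\nb V_\nb+O(\rho_\nb^2)$, where $V_\nb=Z_\nb$ for an input and $V_\nb=K*\hat F(P_\nb)$ for a unit. The private noises of $Q_\nb$ are independent of $V_\nb$. Hence $\hat F(Q_\nb)=f(\rho_\nb V_\nb)+O(\rho_\nb^2+M^{-1/2})$. Expanding $f$ at zero gives
\[
\frac{\hat F(Q_\nb)-1/2}{f'(0)\rho_\nb}=V_\nb+O(R^{-1/2}).
\]
A cell of $P_\na$ thus has activity $\xi_j$ plus a common term, independent of the private noises of $P_\na$, that equals $\theta_\na+\sum_\nb w_{\na\nb}K*V_\nb+O(n^2R^{-1/2})$. The average $\hat F(P_\na)$ is within $m_\na^{-1/2}$ of $f$ of this common term.

Let $E_l$ be the largest error $\|\hat F(P_\na)-r_\na\|$ in layers up to $l$, with $E_0=0$. We have shown that $E_l\le Cn^2(E_{l-1}+R^{-1/2})$. Hence $E_6\le Cn^{12}R^{-1/2}\le1/n$. By symmetry, every cell of $P_\na$ has firing rate $\langle\hat F(P_\na)\rangle$. \hfill$\square$

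\medskip
To prove Theorem~\ref{th:lower}, apply this construction to the circuits of Lemma~\ref{lem:circuit}, with $n$ a sufficiently large fixed power of $d$. In every module, place the cells representing $r_{v,a}$ at site $v$. Place those representing $Z_{e,\pm}$, $p_{e,\pm}$ and $b_{e,\pm}$ at one chosen end of $e$. Place all other cells at a fixed vertex $v_0$.

Changing $s_v$ only permutes the outgoing weights among the relays of the units $r_{v,a}$. It leaves row sums, and hence mean inputs, unchanged. Thus (a) holds. For (b), exchange the populations labeled $(e,+)$ and $(e,-)$ in layers 0, 1 and 2, and reverse $a_e$ in layer 3 at both ends of $e$, in all modules at once.

For any $v\in B(\{v_0\})$, Lemma~\ref{lem:cfi} now shows that a closure of order $k$ predicts the same rate for a core cell of $r_6$ in $\Net_+$ and in $\Net_v$. The true rates are within $1/n+2\delta\le1/k$ of 1 and of 0, respectively. Finally, $k\le n$ and $n^{400}\le k^A$ for an absolute constant $A$. \hfill$\square$

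\section{Derivation of Theorem~\ref{th:upper}}\label{app:upper}

Constants in this appendix depend only on $\kappa_0$. Let $x^0=\mu+z$, and let $x^{n+1}$ be the right side of Eq.~\eqref{filter} evaluated at $x^n$. By contraction,
\begin{equation}\label{picard}
|x_j^n(t)-x_j(t)|\le2\sqrt N\kappa_0^{\,n}.
\end{equation}

We use two standard facts about the Gaussian Hilbert space $\mathcal H$ spanned by the $z_j(t)$~\cite{Nualart,Janson}. Let $\psi_m$ be the component of a random variable $\psi$ in the $m$th Wiener chaos, and let $\nabla$ be the Malliavin derivative. First,
\begin{equation}\label{chaos}
\big\langle\|\nabla^p\psi\|^2_{\mathcal H^{\otimes p}}\big\rangle=\sum_{m\ge p}\frac{m!}{(m-p)!}\|\psi_m\|^2 .
\end{equation}
Second, multiplication by $z\in\mathcal H$ is the sum of a creation and an annihilation operator, whose products are averaged by Wick's pairing rule. Between levels $m$ and $m+1$, each has norm $\sqrt{m+1}\,\|z\|$. Let $\Pi$ be the orthogonal projection onto levels $0,\dots,D$, where $D$ is chosen below.

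\subsection{Decay of the chaos expansion}

For a vector process $y$, let $[y]_p$ be the supremum of $\|\nabla^p(v\cdot y(t))\|/p!$ over times, realizations and unit vectors $v\in\mathbb R^N$. For $r>0$, set $[y]=\sum_{p\ge1}r^p[y]_p$. We use the same notation for scalars.

The Gram matrix of the tensors $\nabla^py_j/p!$, $j=1,\dots,N$, has norm at most $[y]_p^2$. Taking tensor products cell by cell multiplies Gram matrices entrywise, and the norm of an entrywise product is at most the product of the norms. The chain rule reads
\[
\frac{\nabla^pF(y_j)}{p!}=\sum_{m\ge1}\frac{F^{(m)}(y_j)}{m!}\sum_{\substack{p_1+\dots+p_m=p\\p_1,\dots,p_m\ge1}}\mathrm{Sym}\Big(\frac{\nabla^{p_1}y_j}{p_1!}\otimes\dots\otimes\frac{\nabla^{p_m}y_j}{p_m!}\Big),
\]
and symmetrization does not increase norms. We obtain a bound with no dependence on $N$:
\[
[F(y)]\le\Phi([y]),\qquad\Phi(u)=\sum_{m\ge1}\frac{\sup|F^{(m)}|}{m!}u^m=\frac u2+O(u^2).
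\]
The series converges for $u<\pi/4$ by Cauchy's estimate.

Multiplying by $\G$ and filtering increases $[\,\cdot\,]$ by a factor of at most $2\kappa_0$, and $[x^0]\le r\sqrt\Lambda$. Thus $[x^{n+1}]\le r\sqrt\Lambda+2\kappa_0\Phi([x^n])$. Choose $u\in(0,1/2]$ with $2\kappa_0\Phi(u)\le(1+\kappa_0)u/2$, and set $r=(1-\kappa_0)u/(2\sqrt\Lambda)$. By induction, $[x^n]\le u$ for all $n$.

Take $p=\lfloor r\sqrt{D/2}/e\rfloor$, with $D$ large enough that $1\le p\le D/2$. Since $\|\nabla^p\psi\|\le(p/r)^p[\psi]$, Eq.~\eqref{chaos} gives
\begin{equation}\label{tail}
\|(1-\Pi)\psi\|\le(D/2)^{-p/2}(p/r)^p[\psi]\le e^{-p}[\psi].
\end{equation}
We call $\psi=\exp\big(\mathrm i\sum_a\omega_ax^{n_a}_{j_a}(t_a)\big)$, with a finite sum and real $\omega_a$, a \emph{wave} of weight $\Omega=\sum_a|\omega_a|$. The chain rule gives $[\psi]\le e^\Omega$.

\subsection{The closure and its error}

On the range of $\Pi$, define the bounded self-adjoint operators
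\begin{equation}\label{operator}
X_j^0(t)=\mu_j+\Pi z_j(t)\Pi,\qquad X_j^{n+1}=X_j^0+\sum_lg_{jl}\,K_j*F(X_l^n),
\end{equation}
where $F$ acts by functional calculus. After $\ell$ steps, we apply $X_j^\ell(0)$ and $F(X_j^\ell(0))$ to the constant function 1. The closure reports the means, variances and covariances of the resulting real random variables.

We claim that, for all $j$ and $t$ and all waves $\psi$ of weight at most $\Omega$,
\begin{equation}\label{claim}
\big\|X_j^n(t)\Pi\psi-\Pi\big(x_j^n(t)\psi\big)\big\|\le E_ne^\Omega,
\end{equation}
where
\[
E_0=\sqrt{\Lambda(D+1)}\,e^{-p},\qquad E_{n+1}=E_0+2C_0\sqrt NE_n,\qquad C_0=\int e^{|\omega|}\varrho(\omega)\,d\omega<\infty .
\]
For $n=0$, the difference is $-\Pi z_j(t)(1-\Pi)\psi$. Only level $D+1$ contributes, so the claim follows from Eq.~\eqref{tail}.

Assume the claim for $n$, and abbreviate $X=X_j^n(t)$ and $x=x_j^n(t)$. Differentiate $e^{\mathrm i(\omega-\omega')X}\Pi(e^{\mathrm i\omega'x}\psi)$ with respect to $\omega'$, and integrate from 0 to $\omega$. The first factor is unitary, and $e^{\mathrm i\omega'x}\psi$ is a wave. Therefore
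\[
\|e^{\mathrm i\omega X}\Pi\psi-\Pi(e^{\mathrm i\omega x}\psi)\|\le|\omega|E_ne^{\Omega+|\omega|}.
\]
By Eq.~\eqref{fourier}, $F(x)=\frac12+\int(\mathrm i\omega)^{-1}(e^{\mathrm i\omega x}-1)\varrho(\omega)\,d\omega$. It follows that
\begin{equation}\label{claimF}
\|F(X)\Pi\psi-\Pi(F(x)\psi)\|\le C_0E_ne^\Omega .
\end{equation}
Since $\|\G\|_\infty\le\sqrt N\|\G\|\le2\sqrt N$, Eq.~\eqref{operator} now gives the claim for $n+1$.

Set $\psi=1$ and combine Eqs.~\eqref{picard}, \eqref{tail}, \eqref{claim} and~\eqref{claimF}. Both $\|X_j^\ell1-x_j\|$ and $\|F(X_j^\ell)1-F(x_j)\|$ are at most
\[
(CN)^{\ell+1}\sqrt{\Lambda(D+1)}\,e^{-p}+2\sqrt N\kappa_0^{\,\ell}.
\]
Let $L=\log(N\Lambda/\epsilon)$. Choose $\ell=\lceil C_2L\rceil$ and then $D=\lceil C_3\Lambda L^4\rceil$, with $C_2$ and then $C_3$ large. Since $p$ is then a large multiple of $L^2$, the last display is at most $\epsilon/(20\sqrt{N\Lambda})$. Each $x_j$ and $F(x_j)$ has standard deviation at most $3\sqrt{N\Lambda}$. By the Cauchy--Schwarz inequality, all six statistics are correct within $\epsilon$.

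\subsection{The order of the closure}

Replace $F$ in Eq.~\eqref{operator}, and in the outputs, by polynomials that converge to it uniformly on compact sets. For each network the operators are bounded uniformly in time, so the outputs converge. By (R2), it is enough to bound the order for polynomial $F$, independently of its degree.

Expand a reported first or second moment. Each term is a time integral of a sum over cell indices attached to the nodes of one or two ordered rooted trees of depth at most $\ell$. The summand contains a weight and a kernel for each tree edge, powers of the $\mu_j$, and a factor
\[
\big\langle \Pi z_{j_1}(t_1)\Pi\cdots\Pi z_{j_m}(t_m)\Pi\,1\big\rangle .
\]
The letters $z$ belong to nodes and occur along a depth-first traversal of the trees. By Wick's rule, this factor is a sum over pairings of the letters, with a factor $\Gamma$ for each pair. The projections retain exactly those pairings in which at most $D$ pairs straddle any gap between letters.

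Fix the pairing and the times, and multiply the factors in the order of the traversal. At each stage, keep the indices of the roots, of the nodes on the path to the current node, and of the nodes with a letter whose partner is still to come. Any other index already visited appears in no remaining factor, so it can be summed out by (R3). At most $D+\ell+2$ indices are ever in use. Sums over trees and pairings, and the time integrals, are covered by (R2). The order is therefore at most $D+\ell+2\le C\Lambda L^4$. \hfill$\square$

\end{document}
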